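\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathrm T}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Pm}{\mathcal P_m}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The optimal size of Riemannian summaries\\ of covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted set of points summarizes a dataset if, for every choice of $n$ centers, the two have the same quantization distortion up to a relative error $\eps$. In a Euclidean space, the size of such a summary can be made independent of the dimension. We determine this size, up to an arbitrarily small power of $m$, for $m\times m$ covariance matrices with the affine-invariant metric. Sampling always gives a summary with $O(nm^2\eps^{-2}\log(nm/\eps))$ points. Conversely, for every $\delta>0$ there is a fixed accuracy at which $nm^{2-\delta}$ points are necessary for large $m$, wherever they are placed and even if $n=1$. Summaries extracted from the data need $nm^{2-\delta}\eps^{-2}$ points, and arbitrary encodings need $nm^{4-\delta}\eps^{-2}$ bits. The proof constructs covariance matrices that store $m^{2-\delta}$ bits, each of which can be read from one coarse measurement of a geodesic distance.
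\end{abstract}

\section{Introduction}

Covariance matrices are treated as data points in diffusion imaging, radar processing and many other fields. They are usually compared by means of the affine-invariant metric \cite{pennec}, which makes the set $\Pm$ of $m\times m$ symmetric positive definite (SPD) matrices a manifold of nonpositive curvature and of dimension $D=m(m+1)/2$. Each distance requires a diagonalization, so that even clustering becomes expensive when $m$ is large \cite{shi}. It is then natural to compress a collection of matrices before analyzing it.

Le Brigant and Puechmorel \cite{lebrigant} take this approach in air traffic analysis. They reduce the covariance matrices of a traffic image to a few weighted points by online quantization, and propose to use the result in place of the data for comparison, learning and indexing. This raises the question of how many points a faithful substitute must have. Asking for a small Wasserstein distance to the data is too demanding, since by Zador's theorem the cost grows like the power $-D$ of the accuracy \cite{iacobelli}. A more modest request is that every set of $n$ centers have the same distortion for the summary as for the data, up to a factor $1\pm\eps$.

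Summaries in this sense are known as coresets \cite{harpeled}. A central fact of the Euclidean theory is that their size does not depend on the dimension \cite{tiny}: $n\eps^{-4}$ points suffice, up to logarithms \cite{css}. Its statistical counterpart is the dimension-free uniform convergence of the empirical distortion in Hilbert spaces \cite{biau}. Both apply to the flat metrics on $\Pm$, such as the Frobenius and log-Euclidean ones. In metric spaces of doubling dimension $D$, the worst-case size is $nD\eps^{-2}$ up to logarithms \cite{css,clss}. The lower bound there is obtained on finite metric spaces built for the purpose, and the upper bound does not apply to $\Pm$, whose balls grow exponentially. On the other hand, centers of mass obey dimension-free bounds in every space of nonpositive curvature \cite{sturm,boukhateb}, which might suggest that $\Pm$ behaves like a flat space. We know of no earlier result that decides the matter.

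We show here that the affine-invariant metric costs essentially the full dimension. For every $\delta>0$, for $\eps$ below a threshold depending only on $\delta$, and for large $m$, the number $s$ of data points that a summary must retain in the worst case satisfies
\[
n\,m^{2-\delta}\,\eps^{-2}\ \le\ s\ \le\ C\,n\,m^{2}\,\eps^{-2}\log(nm/\eps).
\]
The exponents of all three parameters are therefore determined. The bound $nm^{2-\delta}$ persists when the points of the summary are placed freely, as they are in quantization. For $n=1$, this is to be compared with the two points that suffice in a flat space. Nor can another data structure do substantially better than a list of matrices, since $nm^{4-\delta}\eps^{-2}$ bits are needed.

The upper bound adapts sensitivity sampling \cite{feldman,bansal}, and our main contribution is the lower bound. It rests on a linear code whose words are matrices, and from which each of $m^{2-\delta}$ symbols can be extracted as a large multiple of an identity block. The closest precedent we know is the use of graphs with many large induced matchings \cite{alon} to bound the memory needed to estimate a rank in a stream \cite{assadi}. Our code is built instead from differential operators. It borrows two ideas: interpolation of tensor powers of a degeneration, due to Bini \cite{bini}, and the exchange of evaluation points for derivatives, used by Woodruff and Yekhanin \cite{woodruff} in private information retrieval.

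Section \ref{sec:setup} fixes the setting and states the two theorems. The upper bound is proved in Section \ref{sec:sampling}. Section \ref{sec:examples} compares flat spaces, hyperbolic spaces and a first hard dataset in $\Pm$, and Section \ref{sec:lower} proves the lower bounds. Two counting lemmas are deferred to the Appendix.

\section{Mathematical setup}\label{sec:setup}

\subsection{The affine-invariant metric}

The geodesic distance on $\Pm$ is given by
\[
d(x,a)^2=\sum_{j=1}^m\log^2\lambda_j(a^{-1}x),
\]
where the $\lambda_j$ are the eigenvalues. The maps $x\mapsto gxg^\T$ with $g$ invertible are isometries, and they include multiplication by a positive scalar. We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\Pi_E$ for the orthogonal projector onto a subspace $E$. If $\dim E=p$ and $L>0$, the matrices $\exp(\pm L\Pi_E)$ are at distance $L\sqrt p$ from $\Id$ and have condition number at most $e^L$. All our hard datasets consist of multiples of such matrices, for which distances are explicit.

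\begin{proposition}\label{prop:angles}
Let $E,E'\subset\R^m$ have dimension $p$ and principal angles $\theta_1,\dots,\theta_p\in[0,\pi/2]$. Let $x=\exp(L\Pi_E)$ and $a=\exp(-L\Pi_{E'})$. Then
\[
d(x,a)^2=2pL^2+2\sum_{j=1}^p\varphi_j^2,\qquad\text{where}\quad \sinh\frac{\varphi_j}2=\cos\theta_j\,\sinh\frac L2 .
\]
In particular, if exactly $\kappa$ of the cosines vanish and the others are at least $e^{-\Lambda}$, with $\Lambda\ge0$, then
\begin{equation}\label{eq:rank}
(4p-2\kappa)L^2-8pL\Lambda\ \le\ d(x,a)^2\ \le\ (4p-2\kappa)L^2 .
\end{equation}
\end{proposition}

\begin{proof}
Take orthonormal bases $(e_j)$ of $E$ and $(e_j')$ of $E'$ with $\langle e_i,e_j'\rangle=\delta_{ij}\cos\theta_j$. The spaces $\mathrm{span}(e_j,e_j')$ are mutually orthogonal and invariant under $x$ and $a$, and both matrices are the identity on the complement of their sum. If $\theta_j>0$, the restriction of $a^{-1}x$ to the $j$-th space has determinant $e^{2L}$ and trace
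\[
2e^L+(e^L-1)^2\cos^2\theta_j=2e^L\cosh\varphi_j .
\]
Its eigenvalues are thus $e^{L\pm\varphi_j}$. If $\theta_j=0$, the only eigenvalue is $e^{2L}$ and $\varphi_j=L$. In both cases the contribution to $d^2$ is $2L^2+2\varphi_j^2$.

We have $0\le\varphi_j\le L$ and $\cosh(\varphi_j/2)\ge\cos\theta_j\cosh(L/2)$, so $e^{\varphi_j/2}\ge e^{L/2}\cos\theta_j$. If $\cos\theta_j\ge e^{-\Lambda}$, this gives $L^2-\varphi_j^2\le2L(L-\varphi_j)\le4L\Lambda$, and \eqref{eq:rank} follows.
\end{proof}

\subsection{Distortion and summaries}

A \emph{dataset} is a probability measure $\mu$ with finite support. For $\alpha=(a_1,\dots,a_n)\in\Pm^n$, let $d(x,\alpha)=\min_jd(x,a_j)$. The quadratic distortion function of $\mu$ is
\[
F_\mu(\alpha)=\int d(x,\alpha)^2\,\mu(\mathrm dx).
\]
An \emph{$(n,\eps)$-summary} of $\mu$ is a positive measure $\nu$ with finite support such that
\begin{equation}\label{eq:summary}
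|F_\nu(\alpha)-F_\mu(\alpha)|\le\eps F_\mu(\alpha)\qquad\text{for all }\alpha\in\Pm^n .
\end{equation}
Its \emph{size} is its number of atoms, and it is \emph{extracted} if these are atoms of $\mu$. Sending all centers to infinity shows that the mass of $\nu$ lies in $[1-\eps,1+\eps]$.

More generally, an \emph{$(n,\eps)$-encoding} of a family of datasets consists of two maps, which may share a random seed. The first sends a dataset to a binary word of fixed length, and the second sends a word to a function on $\Pm^n$. For each $\mu$ in the family, this function must satisfy \eqref{eq:summary} in place of $F_\nu$ with probability at least $1/2$. The memory of an online algorithm able to report the distortion of any centers is an example.

\subsection{The size of a summary}

The first question is whether small summaries exist without any bound on the spread of the data.

\begin{theorem}\label{thm:upper}
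There is an absolute constant $C$ such that, for all $m,n\ge1$ and $\eps\in(0,1/2)$, every dataset in $\Pm$ has an extracted $(n,\eps)$-summary of size at most $Cnm^2\eps^{-2}\log(nm/\eps)$.
\end{theorem}

The second is whether the factor $m^2$ can be reduced. Our main result says that its exponent cannot, even at an accuracy that does not depend on $m$.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there are $\eps_0,m_0,C>0$ such that the following hold whenever $m\ge m_0$, $0<\eps\le\eps_0$, $n\ge1$ and $\log(n/\eps)\le m^{\delta/20}$.
\begin{enumerate}
\item[(i)] There is a dataset in $\Pm$, made of matrices of condition number at most $m^C$, all of whose $(n,\eps)$-summaries have size at least $nm^{2-\delta}$.
\item[(ii)] There is a dataset in $\Pm$ all of whose extracted $(n,\eps)$-summaries have size at least $nm^{2-\delta}\eps^{-2}$.
\item[(iii)] There is a set $\mathcal X\subset\Pm$ of at most $2^{m^2}$ matrices such that every $(n,\eps)$-encoding of the empirical measures of at most $nm^2\eps^{-2}$ points of $\mathcal X$ uses at least $nm^{4-\delta}\eps^{-2}$ bits.
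\end{enumerate}
\end{theorem}

\begin{remark}
A point of $\mathcal X$ is named by $m^2$ bits. Up to $m^\delta$ and a logarithm, the bound in (iii) is therefore the cost of listing the atoms given by Theorem \ref{thm:upper}.
\end{remark}

\begin{remark}
The number $F_\mu(\alpha)$ is the least squared $L^2$-Wasserstein distance from $\mu$ to a probability measure carried by $\alpha$. Hence the lower bounds also hold for summaries that must preserve the squared Wasserstein distances to all $n$-point measures, as one would wish when comparing datasets by optimal transport.
\end{remark}

\section{Summaries by sampling}\label{sec:sampling}

\subsection{The algorithm}

A dataset with at most $n$ atoms is its own summary, so we assume that $\inf F_\mu>0$. The following procedure is sensitivity sampling \cite{feldman}.

\begin{algorithm}\label{algo}
\leavevmode
\begin{enumerate}
\item Choose $b\in\Pm^n$ with $V:=F_\mu(b)\le2\inf F_\mu$. Let $b(x)$ be a nearest center to $x$, let $\rho(x)=d(x,b(x))$, and let $C_1,\dots,C_{n'}$ be the resulting cells of positive mass.
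\item For $x\in C_j$, set $\displaystyle\pi(x)=\frac{\rho(x)^2}{2V}+\frac1{2n'\mu(C_j)}$.
\item Draw $X_1,\dots,X_s$ independently from $\pi\mu$, and return $\displaystyle\nu=\frac1s\sum_{l=1}^s\frac{\delta_{X_l}}{\pi(X_l)}$.
\end{enumerate}
\end{algorithm}

\subsection{Its accuracy}

As in \cite{feldman,bansal}, we compare each point with its center $b(x)$. The geometry enters only through Lemma \ref{lem:classes} of the Appendix. In this section $C$ denotes absolute constants.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\eta\in(0,1/2)$ and $s=\lceil C_0nm^2\eta^{-2}\log(nm/\eta)\rceil$, with $C_0$ large. We show that
\begin{equation}\label{eq:goal}
\E\sup_\alpha\frac{|F_\nu(\alpha)-F_\mu(\alpha)|}{F_\mu(\alpha)}\le C\eta,
\end{equation}
which gives the theorem for $\eta$ a small multiple of $\eps$. Write
\[
d(x,\alpha)^2=u_\alpha(x)^2+f_\alpha(x),\qquad u_\alpha(x)=d(b(x),\alpha).
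\]
The triangle inequality gives $|f_\alpha|\le\rho(2u_\alpha+\rho)$ and $\int u_\alpha^2\,\mathrm d\mu\le2F_\mu(\alpha)+2V\le6F_\mu(\alpha)$.

Let $\Delta=\max_j|\nu(C_j)/\mu(C_j)-1|$. Each ratio is an average of $s$ independent variables with mean $1$ and values in $[0,2n]$. Bernstein's inequality and a union bound give $\E\Delta\le\eta$. Since $u_\alpha$ is constant on each cell and $\rho^2/\pi\le2V$,
\begin{equation}\label{eq:cells}
\Big|\int u_\alpha^2\,\mathrm d(\nu-\mu)\Big|\le6\Delta F_\mu(\alpha),\qquad
\int(u_\alpha^2+\rho^2)\,\mathrm d\nu\le10(1+\Delta)F_\mu(\alpha).
\end{equation}
It remains to treat $f_\alpha$. By symmetrization, it suffices to bound by $C\eta$ the expectation of
\[
\Sigma=\sup_\alpha\frac1{sF_\mu(\alpha)}\Big|\sum_{l=1}^s\xi_l\frac{f_\alpha(X_l)}{\pi(X_l)}\Big|,
\]
where the $\xi_l$ are independent uniform signs.

Fix the sample. Put $K=2\rho/\eta$ and $g_\alpha=\min(d(\cdot,\alpha),K)^2-\min(u_\alpha,K)^2$, which lies between $0$ and $f_\alpha$. Where $u_\alpha\le\rho/\eta$ we have $g_\alpha=f_\alpha$, and elsewhere $|f_\alpha|\le3\eta u_\alpha^2$. Apply Lemma \ref{lem:classes}, with $\zeta=\eta^3/2$, to the points $X_l$ and $b(X_l)$, both with the level $K(X_l)$. Doing so for each of the $n$ centers splits $\Pm^n$ into $\mathcal N$ classes, where
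\begin{equation}\label{eq:classes}
\log(2\mathcal N)\le Cnm^2\log(sm/\eta)\le\eta^2s .
\end{equation}
On each class, $g_\alpha(X_l)$ varies by at most $4\zeta K(X_l)^2=8\eta\rho(X_l)^2$. Choose one $\alpha'$ in each class and attach to the class the vector $y=(g_{\alpha'}(X_l)/\pi(X_l))_l$. For any $\alpha$ in the class, \eqref{eq:cells} gives
\begin{gather*}
\frac1s\sum_l\Big|\frac{f_\alpha(X_l)}{\pi(X_l)}-y_l\Big|\le\int(3\eta u_\alpha^2+8\eta\rho^2)\,\mathrm d\nu\le C\eta(1+\Delta)F_\mu(\alpha),\\
\frac{\|y\|^2}s\le2V\int(2u_\alpha+5\rho)^2\,\mathrm d\nu\le C(1+\Delta)F_\mu(\alpha)^2 .
\end{gather*}
The expected maximum of $|\langle\xi,y\rangle|/\|y\|$ over at most $\mathcal N$ nonzero vectors is at most $\sqrt{2\log(2\mathcal N)}$. Together with \eqref{eq:classes}, this yields $\E_\xi\Sigma\le C\eta(1+\Delta)$. Averaging over the sample proves \eqref{eq:goal}.
\end{proof}

\section{Examples}\label{sec:examples}

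Three examples locate the source of the dependence on the dimension. In a Euclidean space with $n=1$, we have $F_\mu(a)=\|a-\bar x\|^2+F_\mu(\bar x)$, where $\bar x$ is the mean. Any two points with the right mean and variance form an exact summary.

Negative curvature alone does not bring the dimension in. In the half-space model of hyperbolic space,
\[
\sinh^2\frac{d((u,h),(u',h'))}2=\frac{\|u-u'\|^2+(h-h')^2}{4hh'} .
\]
Increasing $\|u-u'\|$ by a factor at most $1+\zeta$ thus increases $d$ by a factor at most $1+\zeta$, as in \cite{benjamini}. Given $k\ge2$ points of a Euclidean space, there is a map into dimension $O(\zeta^{-2}\log k)$ that preserves within this factor their distances to all points of the space \cite{narayanan}. After this reduction, comparing a distance with a threshold is a quadratic condition. The proof of Lemma \ref{lem:classes} then gives $\exp(O(\zeta^{-2}\log^2(k/\zeta)))$ classes, and Algorithm \ref{algo} needs $O(n\eps^{-8}\log^2(n/\eps))$ points, in any dimension.

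In $\Pm$ the situation changes already for diagonal matrices, although they all lie in one flat. The reason is that, by \eqref{eq:rank}, the distance distinguishes exact from approximate orthogonality.

\begin{proposition}
Let $m\ge2$ and $L=100\log m$, and let $\mu$ be uniform on the matrices $\exp(Le_ie_i^\T)$, where $(e_i)$ is the canonical basis. Every $(1,1/100)$-summary of $\mu$ has size greater than $m/80000$.
\end{proposition}

\begin{proof}
Suppose that $\nu$ is a summary of size at most $m/80000$. Its mass is at most $1.01$, and $F_\nu(\Id)\le1.01L^2$. Call an atom $z$ near if $d(z,\Id)\le20L$. A near atom has at most $40000$ eigenvalues with $|\log\lambda|>L/10$. Some subspace $W$ of dimension at least $m/2$ is therefore orthogonal to the corresponding eigenvectors of all near atoms. An extreme point of $W\cap[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$. Normalizing it gives a unit vector $v\in W$ with $|v_i|\ge m^{-1/2}$ for at least half of the indices. Let $a_t=\exp(-tvv^\T)$. By Proposition \ref{prop:angles},
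\[
F_\mu(a_L)\ge\tfrac12\cdot3.96L^2+\tfrac12\cdot2L^2=2.98L^2.
\]
If $z$ is near, $v$ belongs to a subspace invariant under $z$ and $a_t$ on which $z\le e^{L/10}\Id$. Hence
\[
\frac{\mathrm d}{\mathrm dt}\,d(z,a_t)^2=2\big\langle v,\log(a_t^{-1/2}za_t^{-1/2})v\big\rangle\le2\big(t+L/10\big),
\]
and $d(z,a_L)^2\le d(z,\Id)^2+1.2L^2$. For the other atoms, $d(z,a_L)\le1.05\,d(z,\Id)$. It follows that $F_\nu(a_L)\le1.01\,(1.05^2+1.2)L^2<2.4L^2$, which contradicts \eqref{eq:summary}.
\end{proof}

\section{Incompressible datasets}\label{sec:lower}

\subsection{Outline}

The centers $a_L$ of the last example have only $m$ parameters. To approach $m^2$, we must use subspaces of dimension $p$ nearly as large as $m$. By \eqref{eq:rank}, a bit is then visible at fixed accuracy only if it changes the number of right principal angles by a fixed fraction of $p$. We first construct a code with this amount of redundancy, then turn it into SPD matrices, and finally count.

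\subsection{Storing a table in a matrix}

\begin{proposition}\label{prop:code}
For every $\delta\in(0,1)$ there are $c\in(0,1]$ and $C>0$ such that, for every large enough integer $M$, there exist integers $r,M',N$ with
\[
cM'\le r\le M'\le M,\qquad M^{2-\delta}\le N\le M^2,
\]
a linear map $B:\R^N\to\R^{M\times M'}$, and matrices $U_i\in\R^{r\times M}$, $V_i\in\R^{M'\times r}$ satisfying
\begin{equation}\label{eq:code}
U_i\,B(\sigma)\,V_i=\sigma_i\,\Id_r\qquad\text{for all }\sigma\in\R^N,\ i\in[N].
\end{equation}
The norms of $U_i$, of $V_i$, and of $B(\sigma)$ for $\sigma\in\{\pm1\}^N$ are at most $M^C$.
\end{proposition}

The point is that $c$ does not depend on $M$. We begin with a code of fixed size, in which \eqref{eq:code} holds only in a limit and on most of the space.

\begin{lemma}\label{lem:base}
Let $\eta\in(0,1)$. There are integers $h\ge2^{1/\eta}$, $N_0\in[h^{2-\eta},h^2]$ and $\vartheta\ge1$, and matrices $B_1,\dots,B_{N_0}\in\R^{h\times h}$, with the following property. For each $i\in[N_0]$ there are an orthogonal projector $\Pi_i$ of rank at least $(1-\eta)h$ and $h\times h$ matrices $Y_i(T),W_i(T)$, defined for $T\ne0$ and with $W_i(T)$ invertible, such that for all $\gamma\in[N_0]$
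\[
\Psi_{i\gamma}(T):=Y_i(T)\,B_\gamma\,W_i(T)
\]
is a polynomial in $T$ of degree at most $\vartheta$, with $\Psi_{i\gamma}(0)=\delta_{i\gamma}\Pi_i$.
\end{lemma}

\begin{proof}
Fix $k$ with $2k/(k+1)>2-\eta$. Let $b$ be a large integer, $\ell=kb$ and $K=\lceil(k+1)\ell/\eta\rceil$. We identify $\R^h$ with the homogeneous polynomials of degree $K$ in $z=(z_0,\dots,z_{k+1})$. Then $b\le h\le(K+1)^{k+1}$, so that $h\ge2^{1/\eta}$ and $b^{2k}\ge h^{2-\eta}$ for large $b$.

Let $f(z,\xi)$ be a polynomial that is homogeneous of degree $\ell$ in $z$ and of degree $\ell$ in the dual variable $\xi$. It defines an operator $f(z,\partial)$ on $\R^h$, in which the derivatives act first. This construction commutes with linear changes of coordinates, because the differential operator is characterized by $f(z,\partial)e^{\langle\xi,z\rangle}=f(z,\xi)e^{\langle\xi,z\rangle}$.

For $i=(u,v)\in[b]^k\times[b]^k$, consider the nonzero vector and covector
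\[
z^i=(1,u,0),\qquad\xi^i=(-\langle u,v\rangle,v,1),\qquad\text{which satisfy }\langle\xi^i,z^i\rangle=0 .
\]
Let $P_u$ be the product Lagrange polynomial of the point $u$ in the grid $[b]^k$. Its degree is at most $\ell$. For $\gamma=(u,v)$, set
\[
f_\gamma(z,\xi)=z_0^\ell\,P_u\Big(\frac{z_1}{z_0},\dots,\frac{z_k}{z_0}\Big)\;\xi_{k+1}^\ell\,P_v\Big(\frac{\xi_1}{\xi_{k+1}},\dots,\frac{\xi_k}{\xi_{k+1}}\Big),\qquad B_\gamma=f_\gamma(z,\partial).
\]
Then $f_\gamma(z^i,\xi^i)=\delta_{i\gamma}$. We keep $N_0=\lceil h^{2-\eta}\rceil$ of these $b^{2k}$ indices.

Fix $i$. Since $\langle\xi^i,z^i\rangle=0$, there are linear coordinates $y_1,\dots,y_{k+2}$ in which $z^i=(1,0,0,\dots)$ and $\xi^i=(0,1,0,\dots)$. In these coordinates $B_\gamma$ is a combination of terms $y^{\beta}\partial^{\beta'}$ with $|\beta|=|\beta'|=\ell$, and the coefficient of $H=y_1^\ell\partial_2^\ell$ is $f_\gamma(z^i,\xi^i)=\delta_{i\gamma}$. Let $g(T)$ multiply each monomial $y^\beta$ by $T^{\beta_2-\beta_1}$. Then
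\[
g(T)\,y^\beta\partial^{\beta'}g(T)^{-1}=T^{\beta_2-\beta_2'-\beta_1+\beta_1'}\,y^\beta\partial^{\beta'} .
\]
The exponent lies in $[-2\ell,2\ell]$, and equals $-2\ell$ only for the term $H$. So $T^{2\ell}g(T)B_\gamma g(T)^{-1}$ is a polynomial of degree at most $\vartheta=4\ell$, with value $\delta_{i\gamma}H$ at $0$.

The rank of $H$ is the number of monomials of degree $K$ divisible by $y_2^\ell$, that is
\[
h\prod_{j=1}^{k+1}\Big(1-\frac\ell{K+j}\Big)\ge(1-\eta)h .
\]
With $H^+$ the pseudo-inverse of $H$, we take $\Pi_i=H^+H$, $Y_i(T)=T^{2\ell}H^+g(T)$ and $W_i(T)=g(T)^{-1}$.
\end{proof}

In the $J$-th tensor power of this code the degree is $\vartheta J$, and ordinary interpolation would need that many copies of the input. We interpolate instead from a bounded number of points, using derivatives. This lengthens only the output, and only by a small power.

\begin{proof}[Proof of Proposition \ref{prop:code}]
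Apply Lemma \ref{lem:base} with $\eta=\delta/16$, and let $q=\lceil\vartheta/\eta\rceil$. Let $J$ be the largest integer with $qh^{(1+7\eta)J}\le M$, and set
\[
N=N_0^J,\qquad M'=qh^J,\qquad r=\lceil h^J/2\rceil,\qquad c=1/(2q).
\]
Then $N\le M^2$. Since $(2-\eta)/(1+7\eta)\ge2-15\eta$, we also have $N\ge M^{2-\delta}$ for large $M$. We index $\R^N$ by $[N_0]^J$. In the tensor products below, the factor of index $j$ always stands in position $j$.

\emph{The encoder.} For $S\subset[J]$ with $|S|\le3\eta J$ and $\beta\in[N_0]^S$, define an operator on $(\R^h)^{\otimes J}$ by
\[
B_{S,\beta}(\sigma)=\sum_{\gamma:\ \gamma|_S=\beta}\sigma_\gamma\ \bigotimes_{j\in S}\Id\ \bigotimes_{j\notin S}B_{\gamma_j}.
\]
There are at most $2^JN_0^{3\eta J}\le h^{7\eta J}$ pairs $(S,\beta)$. Let $B(\sigma)$ send $(y_1,\dots,y_q)\in\R^{M'}$ to the list of all vectors $B_{S,\beta}(\sigma)y_l$, padded with zeros to length $M$.

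\emph{A polynomial whose constant term is the symbol.} Fix $i=(i_1,\dots,i_J)$ and let
\[
\Theta(T)=\sum_{|S_0|\le2\eta J}\ \sum_\gamma\sigma_\gamma\ \bigotimes_{j\in S_0}\delta_{i_j\gamma_j}(\Id-\Pi_{i_j})\ \bigotimes_{j\notin S_0}\Psi_{i_j\gamma_j}(T).
\]
It has degree at most $\vartheta J$, and $\Theta(0)=\sigma_i\Pi$, where
\[
\Pi=\sum_{|S_0|\le2\eta J}\ \bigotimes_{j\in S_0}(\Id-\Pi_{i_j})\bigotimes_{j\notin S_0}\Pi_{i_j}
\]
is an orthogonal projector. Its rank divided by $h^J$ is the probability that a sum of $J$ independent Bernoulli variables, each of mean at most $\eta$, does not exceed $2\eta J$. By Markov's inequality, the rank is at least $r$.

\emph{Interpolation.} Let $k=\lfloor\eta J\rfloor$ and $\omega(T)=\prod_{l=1}^q(1-T/l)^{k+1}$. As $\deg\omega>\vartheta J$, the residues of $\Theta(T)/(T\omega(T))$ add up to zero. Therefore
\begin{equation}\label{eq:hermite}
\sigma_i\Pi=\sum_{l=1}^q\sum_{v=0}^{k}c_{l,v}\,\Theta_{l,v},
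\end{equation}
where $\Theta_{l,v}$ is the Taylor coefficient of order $v$ of $\Theta$ at $l$, and $-c_{l,v}$ is the Laurent coefficient of order $-v-1$ of $1/(T\omega(T))$ at $l$.

Expand $\Theta_{l,v}$ by the product rule. In each term, at most $v\le\eta J$ factors are differentiated. Let $S$ be the union of $S_0$ and their positions, so that $|S|\le3\eta J$. The term has the form
\[
\sum_\gamma\sigma_\gamma\bigotimes_{j\in S}Q_{j,\gamma_j}\bigotimes_{j\notin S}Y_{i_j}(l)B_{\gamma_j}W_{i_j}(l),
\]
with matrices $Q_{j,\gamma_j}$ that do not depend on $\sigma$. With $G_l=\bigotimes_{j=1}^JW_{i_j}(l)$, it equals
\[
\sum_{\beta\in[N_0]^S}\Big(\bigotimes_{j\in S}Q_{j,\beta_j}W_{i_j}(l)^{-1}\bigotimes_{j\notin S}Y_{i_j}(l)\Big)\,B_{S,\beta}(\sigma)\,G_l .
\]
The right factor $G_l$ is the same for all terms with a given $l$. Hence \eqref{eq:hermite} reads $\sigma_i\Pi=U'B(\sigma)V'$, where $V'y=(G_1y,\dots,G_qy)$ and $U'$ does not depend on $\sigma$. Let $O$ have $r$ orthonormal columns in the range of $\Pi$. Then $U_i=O^\T U'$ and $V_i=V'O$ satisfy \eqref{eq:code}.

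\emph{Norms.} Let $C_1$ denote constants depending only on $\delta$. Cauchy's estimates on the circles $|T-l|=1/2$ give $|c_{l,v}|\le C_1^J$. All the sums above have at most $C_1^J$ terms, and all tensor factors belong to a finite set of matrices independent of $J$. The norms are thus at most $C_1^J\le M^C$.
\end{proof}

\subsection{Reading tables with a distance}

Storing a table in the center would only show that a summary carries about $m^2$ bits, which is no more than a single matrix. We need the data points to store tables as well, each side reading the table of the other. Reading a product of several entries will produce the factor $\eps^{-2}$.

\begin{proposition}\label{prop:gadget}
Keep the notation of Proposition \ref{prop:code}, and let $t\ge1$, $m\ge(2t+4)M$ and $\eps\in(0,1)$. There are numbers $R>0$ and $\varrho\ge c/(t+2)$, and matrices
\[
x=x(\tau;i_1,\dots,i_t),\qquad a=a(\sigma;i_0)\qquad(\sigma,\tau\in\{\pm1\}^N,\ i_0,\dots,i_t\in[N])
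\]
of $\Pm$, all at distance $R$ from $\Id$, such that
\begin{equation}\label{eq:gadget}
\big|\,d(x,a)^2-(4-\varrho-\varrho\,\tau_{i_0}\sigma_{i_1}\cdots\sigma_{i_t})R^2\,\big|\le\eps R^2 .
\end{equation}
Their condition numbers are at most $e^L$ and $R\le L\sqrt m$, where $L=C't\eps^{-1}\log m$ and $C'$ depends only on $\delta$.
\end{proposition}

\begin{proof}
Consider the $\ell=t+2$ pairs of matrices
\[
\begin{array}{lll}
A_l=B(\sigma),&X_l=V_{i_{l+1}}U_{i_l}&(1\le l<t),\\[2pt]
A_t=B(\sigma),&X_t=U_{i_t},&\\[2pt]
A_{t+1}=U_{i_0}^\T,&X_{t+1}=B(\tau)^\T,&\\[2pt]
A_{t+2}=V_{i_0}^\T,&X_{t+2}=V_{i_1}.&
\end{array}
\]
They form a cycle $A_l:\mathcal Y_l\to\mathcal Y_l'$, $X_l:\mathcal Y_l'\to\mathcal Y_{l+1}$, with indices modulo $\ell$. Here $\mathcal Y_{t+1}=\mathcal Y_{t+2}'=\R^r$, the other $\mathcal Y_l$ are $\R^{M'}$, and the other $\mathcal Y'_l$ are $\R^M$. Assemble them into maps $A:\R^p\to\R^{p'}$ and $X:\R^{p'}\to\R^p$ between the direct sums, where
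\[
p=(t+1)M'+r,\qquad p'=(t+1)M+r,\qquad p+p'\le m .
\]
The matrix $A$ depends only on $(\sigma;i_0)$, and $X$ only on $(\tau;i_1,\dots,i_t)$.

Let $Z=XA$ and $\chi=\tau_{i_0}\sigma_{i_1}\cdots\sigma_{i_t}$. By \eqref{eq:code}, the restriction of $Z^\ell$ to $\mathcal Y_{t+1}$ is
\[
\big(U_{i_t}B(\sigma)V_{i_t}\big)\cdots\big(U_{i_1}B(\sigma)V_{i_1}\big)\big(U_{i_0}B(\tau)V_{i_0}\big)^\T=\chi\,\Id_r .
\]
Taking the component in $\mathcal Y_{t+1}$ identifies the fixed vectors of $Z$ with those of this restriction. Thus
\[
\kappa:=\dim\ker(\Id-Z)=r(1+\chi)/2 .
\]
Every $\mathcal Y_l$ is carried into $\mathcal Y_{t+1}$ in fewer than $\ell$ steps, so $Z^{3\ell}=Z^\ell$. The average of $Z^\ell y,\dots,Z^{3\ell-1}y$ is therefore fixed by $Z$, and its distance to $y$ is at most $3\ell(1+\|Z\|)^{3\ell}\|(\Id-Z)y\|$. Consequently, the nonzero singular values of $\Id-Z$ are at least $m^{-C_1t}$, where $C_1$ again denotes constants depending only on $\delta$.

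Let $E,E'\subset\R^{p+p'}\subset\R^m$ be the ranges of
\[
G=\begin{pmatrix}\Id_p\\-X^\T\end{pmatrix},\qquad G'=\begin{pmatrix}\Id_p\\A\end{pmatrix},\qquad\text{so that }G^\T G'=\Id-Z .
\]
The cosines of their principal angles are the singular values of $(G^\T G)^{-1/2}(\Id-Z)(G'^\T G')^{-1/2}$. Exactly $\kappa$ of them vanish. Since $\|G\|,\|G'\|\le m^{C_1}$, the others are at least $e^{-\Lambda}$, with $\Lambda=C_1t\log m$. Set
\[
L=8\Lambda/\eps,\qquad x=\exp(L\Pi_E),\qquad a=\exp(-L\Pi_{E'}),\qquad R=L\sqrt p,\qquad\varrho=r/p .
\]
Then \eqref{eq:gadget} follows from \eqref{eq:rank}.
\end{proof}

\subsection{Counting summaries}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use Propositions \ref{prop:code} and \ref{prop:gadget} with $\delta/4$ in place of $\delta$, and set $\eps_0=c/1500$. Below, $c_1$ and $C_1$ are positive constants depending only on $\delta$, and $m$ is large in terms of $\delta$.

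\emph{Parameters.} Let $t$ be the largest positive integer with
\begin{equation}\label{eq:t}
c\,2^{-t/2}/(t+2)\ge300\,\eps .
\end{equation}
It exists because $\eps\le\eps_0$, and it satisfies $c_1\eps^{-2}t^{-2}\le2^t\le\eps^{-2}$ and $t\le3m^{\delta/20}$. Take $M=\lfloor m/(2t+4)\rfloor$, so that $c_1m^{2-\delta/4}t^{-2}\le N\le m^2/36$. Let $N'=\lfloor N/2t\rfloor$ and
\[
\Omega=[n]\times[N']\times\{0,1\}^t .
\]
Then $|\Omega|\le nm^2\eps^{-2}$. Using $t^5\le C_1m^{\delta/4}$ and $t^7\le C_1m^{7\delta/20}$, we also get
\begin{equation}\label{eq:sizes}
|\Omega|\ge c_1n\eps^{-2}m^{2-\delta/2},\qquad|\Omega|N\ge c_1n\eps^{-2}m^{4-17\delta/20}.
\end{equation}

\emph{The datasets and the centers.} Identify $[N']\times[t]\times\{0,1\}$ with a subset of $[N]$. To an array of signs $\boldsymbol\tau=(\tau^\omega)_{\omega\in\Omega}$, with $\tau^\omega\in\{\pm1\}^N$, associate the empirical measure $\mu_{\boldsymbol\tau}$ of the matrices
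\[
x_\omega=e^{4jR}\,x\big(\tau^\omega;(u,1,w_1),\dots,(u,t,w_t)\big),\qquad\omega=(j,u,w)\in\Omega .
\]
These all belong to a fixed set $\mathcal X$ with $|\mathcal X|\le|\Omega|2^N\le2^{m^2}$. Let $\mathcal Q$ be the set of $n$-tuples
\[
\alpha=\big(e^{4jR}a(\sigma^j;i_0)\big)_{j\in[n]},\qquad\sigma^1,\dots,\sigma^n\in\{\pm1\}^N,\quad i_0\in[N].
\]
The points $o_j=e^{4jR}\Id$ are at least $4R$ apart, and the data points and the center of index $j$ are at distance $R$ from $o_j$. This center is therefore a nearest one for these data points. So $F_{\mu_{\boldsymbol\tau}}\le4R^2$ on $\mathcal Q$, and by \eqref{eq:gadget} the value $F_{\mu_{\boldsymbol\tau}}(\alpha)$ is within $\eps R^2$ of
\begin{equation}\label{eq:value}
(4-\varrho)R^2-\frac{\varrho R^2}{|\Omega|}\sum_{(j,u,w)\in\Omega}\tau^{(j,u,w)}_{i_0}\prod_{l=1}^t\sigma^j_{(u,l,w_l)} .
\end{equation}

\emph{Separation.} Let $\mathcal T$ be a maximal set of arrays any two of which differ in at least a quarter of their entries. By Hoeffding's inequality, $|\mathcal T|\ge e^{|\Omega|N/8}$. Let $\boldsymbol\tau\ne\tilde{\boldsymbol\tau}$ belong to $\mathcal T$, and choose $i_0$ such that $\tau_{i_0}^\omega\ne\tilde\tau^\omega_{i_0}$ for at least a quarter of the $\omega$.

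For fixed $(j,u)$, the function $w\mapsto\tau^{(j,u,w)}_{i_0}-\tilde\tau_{i_0}^{(j,u,w)}$ equals $\pm2$ on some fraction $f_{ju}$ of $\{0,1\}^t$ and vanishes elsewhere. By Parseval's identity, one of its Fourier coefficients has modulus at least $2\sqrt{f_{ju}}\,2^{-t/2}\ge2f_{ju}2^{-t/2}$. The product in \eqref{eq:value} can be made equal to any character of $w$, with either sign, independently for each $(j,u)$. Since the $f_{ju}$ average to at least $1/4$, \eqref{eq:t} shows that some $\alpha\in\mathcal Q$ satisfies
\[
|F_{\mu_{\boldsymbol\tau}}(\alpha)-F_{\mu_{\tilde{\boldsymbol\tau}}}(\alpha)|\ge\tfrac12\varrho\,2^{-t/2}R^2-2\eps R^2>100\,\eps R^2 .
\]
We have obtained the following fact.
\begin{quote}
$(*)$\quad A function on $\mathcal Q$ is uniformly within $50\eps R^2$ of $F_{\mu_{\boldsymbol\tau}}$ for at most one $\boldsymbol\tau\in\mathcal T$.
\end{quote}

\emph{Proof of (iii).} For some value of the seed, the encoding succeeds on at least half of $\mathcal T$, with an error at most $4\eps R^2$ on $\mathcal Q$. By $(*)$, the corresponding words are distinct. Their length is thus at least $|\Omega|N/8-1$, and \eqref{eq:sizes} concludes.

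\emph{Proof of (ii).} Suppose that each $\mu_{\boldsymbol\tau}$, $\boldsymbol\tau\in\mathcal T$, has an extracted summary of size at most $s\le|\Omega|$. Round its weights, which are at most $2$, down to multiples of $\eps/|\Omega|$. The total error on $\mathcal Q$ is then at most $8\eps R^2$. The number of rounded measures is at most
\[
\big(|\mathcal X|\cdot3|\Omega|/\eps\big)^s\le4^{Ns}.
\]
By $(*)$ this is at least $e^{|\Omega|N/8}$. Hence $s\ge|\Omega|/12$, and \eqref{eq:sizes} concludes.

\emph{Proof of (i).} It suffices to treat $\eps=\eps_0$. Then $t\le C_1$, so the condition numbers are at most $m^{C_1}$ and $R\le C_1\sqrt m\log m$. Suppose that each $\mu_{\boldsymbol\tau}$, $\boldsymbol\tau\in\mathcal T$, has a summary $\nu$ of size at most $s\le nm^2$. Let $\rho(z)=\min_jd(z,o_j)$. The mass of $\nu$ is at most $2$, and \eqref{eq:summary} at $(o_1,\dots,o_n)$ gives $\int\rho^2\,\mathrm d\nu\le2R^2$. Moreover $|d(z,\alpha)-\rho(z)|\le R$ for $\alpha\in\mathcal Q$. We discretize $F_\nu$ on $\mathcal Q$ in three steps.
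\begin{enumerate}
\item An atom with $\rho(z)>R/\eps$ satisfies $|d(z,\alpha)^2-\rho(z)^2|\le3\eps\rho(z)^2$. We replace the contribution of all such atoms by a constant, chosen among the multiples of $\eps R^2$ in $[0,2R^2]$. The error is at most $7\eps R^2$.
\item We move each remaining atom to a fixed $\eps R$-net of the union of the balls of radius $R/\eps$ around the $o_j$. The error is at most $\int\eps R(2\rho+3R)\,\mathrm d\nu\le10\eps R^2$. By Lemma \ref{lem:net} of the Appendix, the net can be chosen with at most $n\exp(C_1m^2\log m)$ points.
\item We round the weights down to multiples of $\eps^3/(nm^2)$. The remaining squared distances are at most $9R^2/\eps^2$, so the error is at most $9\eps R^2$.
\end{enumerate}
The resulting function is within $30\eps R^2$ of $F_{\mu_{\boldsymbol\tau}}$ on $\mathcal Q$. As $\log n\le m$, there are at most $\exp(C_1sm^2\log m)$ such functions. By $(*)$ and \eqref{eq:sizes},
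\[
s\ge\frac{c_1|\Omega|N}{m^2\log m}>nm^{2-\delta}.\qedhere
\]
\end{proof}

\begin{remark}
The proof of (ii) uses only that $\nu$ has mass at most $2$ and an error at most $4\eps R^2$ on $\mathcal Q$. For $n=1$, it thus gives a distribution in a closed ball of radius $R$ with the following property: for \emph{every} sample of size $s<m^{2-\delta}\eps^{-2}$, the empirical distortion is wrong by more than $4\eps R^2$ somewhere in that ball. In a Hilbert space, the expected uniform error is $O(R^2/\sqrt s)$ \cite{biau}.
\end{remark}

\section{Conclusion}

For the affine-invariant metric, a summary that can stand in for the data in every quantization problem with $n$ centers needs, in the worst case, essentially $n$ times as many points as the manifold has dimensions. Sampling achieves this size, and no encoding saves more than a small power of $m$. The obstruction is absent from flat and hyperbolic spaces. It concerns the evaluation of the distortion at arbitrary centers, and does not make its minimizers hard to estimate: the center of mass, for instance, can be estimated online at a dimension-free rate \cite{sturm}. We do not know whether the factor $\eps^{-2}$ is needed when the atoms are placed freely, whether a single accuracy $\eps_0$ serves all $\delta$, or what the optimal size is for matrices of bounded condition number.

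\section*{Appendix}

\begin{lemma}\label{lem:classes}
Let $y_1,\dots,y_k\in\Pm$, $K_1,\dots,K_k\ge0$ and $\zeta\in(0,1)$. Then $\Pm$ can be split into at most $(200\,km^{5/2}/\zeta)^D$ classes, on each of which every function $a\mapsto\min(d(y_l,a),K_l)$ varies by at most $\zeta K_l$.
\end{lemma}

\begin{proof}
We may assume that all $K_l>0$. Sort the logarithms of the eigenvalues of $y_l^{-1}a$ and truncate them to $[-K_l,K_l]$. If $w$ is the resulting vector, then $\min(d(y_l,a),K_l)=\min(\|w\|,K_l)$. Subdivide $[-K_l,K_l]$ with mesh at most $\zeta K_l/\sqrt m$, using at most $4\sqrt m/\zeta$ nodes, endpoints included. The numbers of eigenvalues above $e^v$, for all nodes $v$, determine $w$ within $\zeta K_l$.

Each such number is the number of positive eigenvalues of $a-e^vy_l$. Descartes' rule of signs is exact for real-rooted polynomials, so this number is determined by the signs of the $m$ non-leading coefficients of the characteristic polynomial. These are polynomials of degree at most $m$ in the $D$ entries of $a$, and there are $Q\le4km^{3/2}/\zeta$ of them in all. By Warren's theorem \cite[Theorem 6.2.1]{matousek}, $Q$ real polynomials of degree at most $m$ in $D$ variables realize at most $(50mQ)^D$ sign vectors in $\{-1,0,1\}^Q$.
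\end{proof}

\begin{lemma}\label{lem:net}
For $0<\rho'\le\rho$, a ball of radius $\rho$ in $\Pm$ has a $\rho'$-net with at most $(3\rho/\rho')^D\exp(m^{3/2}\rho)$ points.
\end{lemma}

\begin{proof}
The matrix exponential is the Riemannian exponential at $\Id$, and is a diffeomorphism. At $\mathrm{diag}(w)$, its differential preserves the length of diagonal directions and stretches the direction $(i,j)$ by $\sinh(w_{ij})/w_{ij}$, where $w_{ij}=|w_i-w_j|/2$. Its Jacobian therefore lies between $1$ and
\[
\exp\Big(\sum_{i<j}w_{ij}\Big)\le\exp\big(m^{3/2}\|w\|/2\big).
\]
By homogeneity, the volume of a ball of radius $v$ is between $1$ and $\exp(m^{3/2}v/2)$ times its Euclidean value. Take a maximal $\rho'$-separated subset of the given ball. The open balls of radius $\rho'/2$ around its points are disjoint and lie in a ball of radius $3\rho/2$, and comparing volumes gives the bound.
\end{proof}

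\end{document}
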